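\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ex}[thm]{Example}
\newcommand{\M}{\mathbb{M}^d}
\newcommand{\Cov}{\mathcal{C}}
\newcommand{\Pack}{\mathcal{P}}
\newcommand{\HK}{\mathcal{H}_K}
\newcommand{\LL}{\mathcal{L}}

\begin{document}

\title{\textbf{\Large Exact entropy asymptotics for zonal kernels with slowly decaying coefficients on compact two-point homogeneous spaces}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\parbox{13cm}{\small\textbf{Abstract:} We study the unit ball of the Reproducing Kernel Hilbert Space (RKHS) of a zonal kernel on a compact two-point homogeneous space $\M$, in the uniform norm. The Schoenberg coefficients $a_k$ are assumed positive and eventually non-increasing. When their tail sums vary slowly, an explicit extremal problem gives the logarithm of the packing numbers, up to factors $1+o(1)$ in the value and in the radius. The covering numbers at half the radius obey the same formula up to one additional term, and examples show that this term cannot be dropped. For $a_k$ asymptotic to $b\,k^{-1}(\ln k)^{-1-b}$ we obtain the exact asymptotic constant for every $b>0$. In the critical case $b=1$, the logarithm of the covering number is asymptotic to $d/(4\epsilon^2)$. For this family of kernels, the entropy numbers of the adjoint of the embedding are asymptotically twice those of the embedding. For $a_k$ asymptotic to $k^{-1-\gamma}$, the lower and the upper asymptotic constants both behave as $d/(4e\gamma^2)$ when $\gamma\to0$.}
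\end{center}

\section{Introduction}\label{intro}

This paper gives asymptotically exact bounds for the covering numbers of the RKHS of a zonal kernel whose coefficients are barely summable. It continues the work of Gonzalez and Jord\~ao \cite{GJ} on compact two-point homogeneous spaces. They prove upper bounds for coefficients that decay geometrically or like $k^{-d-\gamma}$. They also prove lower bounds, one of which applies whenever $a_k\ge c\,k^{-\rho}$ with $\rho>1$. At the end they ask whether the logarithm of the covering numbers, suitably normalized, has a limit. We find how far such estimates can be improved at the endpoint $\rho=1$ and near it. For the natural scale of kernels at the endpoint, we show that the limit exists and we compute it.

Exact entropy constants in the uniform norm are known for few classes. The classical ones are the Lipschitz class on an interval and classes of analytic functions (\cite{KT}). For ellipsoids measured in a Hilbert norm the constants are found in \cite{LP,AB}, and \cite{AB} also treats other sequence norms. On $\M$, order estimates for multiplier operators are given in \cite{KuT}, and the study begun in \cite{GJ} is carried to compact Lie groups in \cite{AGR}.

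The closest earlier results concern the Volterra operator from $L^2$ to $C$ with kernel $(t-s)_+^{-1/2}|\ln(t-s)|^{-(1+b)/2}$, and its analogue on the binary tree. For the Volterra operator, Lacey and Linde found the order of the entropy numbers for $b\neq1$ (see \cite{Lin,Lif}). Lifshits \cite{Lif} settled the critical case $b=1$ for both operators. Related operators are treated in \cite{CHR}. The orders of growth in (\ref{main}) below agree with theirs. Those estimates hold up to unspecified constant factors, and we know of no earlier exact constant in this range.

Let $\M$, $d\geq1$, be a sphere, a real, complex or quaternionic projective space, or the Cayley plane. Its geodesic distance $\varrho$ is scaled to diameter $\pi$, and $\sigma$ is its invariant probability measure. The real space $L^2(\M,\sigma)$ is the orthogonal sum of the eigenspaces $\mathcal H_k^d$, $k\ge0$, of the Laplace--Beltrami operator. The dimension $\tau_k$ of $\mathcal H_k^d$ is asymptotic to a positive multiple of $k^{d-1}$, and its reproducing kernel is
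$$
Z_k(x,y)=\tau_kJ_k(\cos\varrho(x,y)).
$$
Here $J_k$ is the Jacobi polynomial with parameters $(\alpha,\beta)$, normalized by $J_k(1)=1$. We have $\alpha=(d-2)/2$, and $\beta=\alpha,-1/2,0,1,3$ in the five cases respectively.

Throughout the paper, a \emph{kernel} is a function
\begin{equation}\label{kernel}
K(x,y)=\sum_{k=0}^\infty a_kJ_k(\cos\varrho(x,y))
\end{equation}
whose coefficients are \emph{positive, summable, and non-increasing from some index on}. Its RKHS $\HK$ consists of the sums $f=\sum f_k$, $f_k\in\mathcal H_k^d$, with $\|f\|_K^2=\sum(\tau_k/a_k)\|f_k\|_2^2<\infty$. We write $B_K$ for the unit ball and $I_K:\HK\to C(\M)$ for the embedding. The adjoint $I_K^*$ sends a finite signed measure $\mu$ to $\int K(x,\cdot)\,d\mu(x)\in\HK$.

For an operator $U$, the \emph{covering number} $\Cov(\epsilon,U)$ is the least number of closed $\epsilon$-balls of the target space that cover the image of the unit ball. The \emph{packing number} $\Pack(\epsilon,U)$ is the largest number of points of this image with mutual distances greater than $\epsilon$. Clearly $\Pack(2\epsilon,U)\le\Cov(\epsilon,U)$. The entropy numbers are $e_n(U)=\inf\{\epsilon:\Cov(\epsilon,U)\le2^{n-1}\}$. As in \cite{GJ}, the symbol $\approx$ means that a quotient tends to $1$, and $\asymp$ that it stays between two positive constants.

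Our bounds depend only on $d$ and on the tail of the coefficients. Put
$$
T(m)=\sum_{k>m}a_k\quad(m\ge1\text{ real}),\qquad\theta_K=\limsup_{k\to\infty}\frac{k\,a_k}{T(k)} .
$$
If $a_k\approx k^{-1-\gamma}$, then $\theta_K=\gamma$. The condition $\theta_K=0$ says that $T$ is slowly varying. For small $\epsilon>0$ define
\begin{align}
\Phi(\epsilon)&=\sup\Big\{\sum_{i=1}^s\ln\frac{m_i^d}{s}\ :\ s\in\mathbb N,\ \ m_1,\dots,m_s\ge1,\ \ \sum_{i=1}^s\frac{\epsilon^2}{T(m_i)}\le1\Big\},\label{Phi}\\
\Lambda(\epsilon)&=\ln\ln m_\epsilon,\qquad m_\epsilon=\sup\{m:T(m)\ge\epsilon^2/2\}.\label{Lambda}
\end{align}
Let $\Phi_0(\epsilon)$ be the supremum (\ref{Phi}) restricted to $m_1=\dots=m_s$. The three functions are finite and non-increasing. In (\ref{Phi}) one should think of $s$ peaks of height $\epsilon$. A peak of width $1/m$ uses the share $\epsilon^2/T(m)$ of the squared norm, and it has about $m^d/s$ positions in its own part of the manifold.

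We prove that if $\theta_K=0$, then, up to factors $1+o(1)$ in the values and in the arguments,
$$
\ln\Pack(\epsilon,I_K)\ \text{ equals }\ \Phi(\epsilon),\qquad
\ln\Cov(\epsilon/2,I_K)\ \text{ lies between }\ \max\{\Phi(\epsilon),\Lambda(\epsilon)\}\ \text{ and }\ \Phi(\epsilon)+\Lambda(\epsilon).
$$
In particular, for a kernel with $a_k\approx b\,k^{-1}(\ln k)^{-1-b}$,
\begin{equation}\label{main}
\ln\Cov(\epsilon,I_K)\approx
\begin{cases}
d\,(2\epsilon)^{-2/b},&0<b\le1,\\[4pt]
\dfrac{d^b(b-1)^{b-1}}{2^{b+1}b^b}\ \epsilon^{-2}\,[\ln(1/\epsilon)]^{1-b},&b>1,
\end{cases}
\end{equation}
and $e_n(I_K^*)\approx2e_n(I_K)$. Unlike the constants in \cite{GJ}, these do not involve $\beta$. The duality theorem of \cite{AMS} compares the covering numbers of $I_K$ and $I_K^*$ up to universal constants. A factor $2$ in the radius also appears in the quantitative form of Schauder's theorem in \cite{CL}, where it governs the finiteness of covering numbers.

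Section \ref{basic} collects the tools. Section \ref{slow} contains the upper and lower bounds for $I_K$. Subsection \ref{logtype} derives (\ref{main}), treats coefficients $k^{-1-\gamma}$ with small $\gamma$, and constructs kernels for which $\Lambda$ dominates. Section \ref{adjoint} deals with the adjoint and ends with some comments.

\section{Background and auxiliary estimates}\label{basic}

The letters $C,c$ denote positive constants that depend only on $\M$. Balls $B(x,r)$ are closed, and a set is \emph{$r$-separated} if its mutual distances exceed $r$. For $r\le\pi$ we have $\sigma(B(x,r))\asymp r^d$. Hence a maximal $r$-separated set has $\asymp r^{-d}$ points, and every $r$-separated set $E$ satisfies
\begin{equation}\label{sum}
\sum_{z\in E}(1+\varrho(x,z)/r)^{-d-1}\le C,\qquad x\in\M.
\end{equation}
Let $\mathcal V_m=\bigoplus_{k\le m}\mathcal H_k^d$, and let $S_j$ be the orthogonal projection onto $\mathcal V_{2^j}$. Write $K_x=K(x,\cdot)$, and let $K_x^m$ be the part of $K_x$ with degrees $k>m$. Then
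$$
\|K_x^m\|_K^2=T(m),\qquad\langle f,K_x^{2^j}\rangle_K=f(x)-S_jf(x).
$$

We use four known results.
\begin{enumerate}
\item[r1.] (\cite[Lemma 3.3]{BD}, \cite[Theorem 2.6.7]{DX}.) Let $\psi\in C^\infty[0,\infty)$ be supported in $[0,2]$ and constant near $0$. For $m\ge1$ put $G_m(t)=\sum_k\psi(k/m)\tau_kJ_k(\cos t)$. Then
$$
|G_m(t)|+m^{-1}|G_m'(t)|\le C_\psi\, m^d(1+mt)^{-d-1},\qquad0\le t\le\pi .
$$
\item[r2.] (Gaussian correlation inequality, \cite{Roy}.) A centered Gaussian measure satisfies $\mathbf P(W\cap W')\ge\mathbf P(W)\mathbf P(W')$ for closed symmetric convex sets $W,W'$.
\item[r3.] (Shift inequality, see \cite{KL}.) The standard Gaussian measure on $\mathbb R^{\mathbb N}$ satisfies $\mathbf P(h+W)\ge e^{-|h|^2/2}\mathbf P(W)$ for $h\in\ell^2$ and symmetric Borel sets $W$.
\item[r4.] (\cite{AMS}.) Let $W$ be a symmetric convex body in a finite dimensional Euclidean space. If $N$ translates of $W$ cover the unit ball, then the polar $W^\circ$ is covered by at most $N^{C}$ balls of radius $C$, with $C$ universal.
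\end{enumerate}

If $\psi=1$ on $[0,1]$, then the kernel $G_m(\varrho(x,z))$ reproduces $\mathcal V_m$. So r1 gives, for $p\in\mathcal V_m$ and $\varrho(x,y)\le7/m$,
\begin{equation}\label{bern}
|p(x)-p(y)|\le Cm\varrho(x,y)\,M_mp(x),\qquad M_mp(x):=m^d\int\frac{|p(z)|\,d\sigma(z)}{(1+m\varrho(x,z))^{d+1}} .
\end{equation}
The weight in $M_m$ has integral at most $C$. In particular, there is a set of at most $Cm^d$ points on which $\max|p|\ge\frac12\|p\|_\infty$ for every $p\in\mathcal V_m$.

\medskip\noindent\textbf{Choice of the parameters.} Fix $\eta>0$, smaller than a constant depending on $\M$, such that $2$ is an integer power of $q:=1+\eta$. Constants $C_\eta$ depend only on $\M$ and $\eta$. Next choose $A\ge\eta^{-2}$ so large that $C_\eta/A\le\eta$ for each of the finitely many constants $C_\eta$ below. None of them depends on $A$. Put
$$
L=(2A^2)^d/\eta\ \ge\ \eta^{-4},
$$
and choose $0<\theta<1/2$ with $(Le^{5L})^\theta\le1+1/A$. In this section $K$ is a kernel with $\theta_K<\theta$. The words \emph{large} (for degrees) and \emph{small} (for $\epsilon$) refer to thresholds that depend on $K$ and $\eta$. For large $k$ we have $T(k-1)\le(1+\theta/k)T(k)$. Therefore
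\begin{equation}\label{sv}
T(m)\le(em'/m)^\theta\,T(m'),\qquad m'\ge m,\quad m\text{ large}.
\end{equation}

We group the degrees into bands $I_l=\mathbb N\cap(q^l,q^{l+1}]$ and put $b_l=\sum_{k\in I_l}a_k$. Fix smooth functions $0\le\psi^\pm\le1$ as follows. The function $\psi^+$ equals $1$ on $[1,q]$ and is supported in $(q^{-\eta},q^{1+\eta})$. The function $\psi^-$ equals $1$ on $[q^\eta,q^{1-\eta}]$ and is supported in $(1,q)$. Define the positive definite kernels
$$
\Psi_l^\pm=\frac1{N_l^\pm}\sum_k\psi^\pm(k/q^l)Z_k,\qquad N_l^\pm=\sum_k\psi^\pm(k/q^l)\tau_k .
$$
Let $l$ be large and $k\in I_l$. Any two of the numbers $N_l^+$, $N_l^-$, $\tau_k\#I_{l-1}$, $\tau_k\#I_{l+1}$ have quotient at most $1+C\eta$. By monotonicity, $b_{l+1}/\#I_{l+1}\le a_k\le b_{l-1}/\#I_{l-1}$. Hence
\begin{equation}\label{band}
(1-C\eta)\frac{b_{l+1}}{N_l^-}\le\frac{a_k}{\tau_k}\le(1+C\eta)\frac{b_{l-1}}{N_l^+},\qquad k\in I_l .
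\end{equation}
Also $\Psi^\pm_l(x,x)=1$, and r1 gives
\begin{equation}\label{loc}
|\Psi_l^\pm(x,y)|\le\min\{1,\ C_\eta(q^l\varrho(x,y))^{-d-1}\}.
\end{equation}

Write $G[\mu]=\iint G\,d\mu\,d\mu$. For every finite signed measure $\mu$ and $0<r\le\pi$, we claim that
\begin{equation}\label{schur}
\Psi_l^\pm[\mu]\le\big(1+C_\eta(q^lr)^{-d-1}\big)\int|\mu|(B(x,r))\,d|\mu|(x).
\end{equation}
The pairs with $\varrho(x,y)\le r$ contribute at most the integral on the right. For the other pairs, split $\M$ into Borel cells $Q\subset B(z_Q,r/2)$, where the $z_Q$ are $r/2$-separated. If $x\in Q$, $y\in Q'$ and $\varrho(x,y)>r$, then $3\varrho(x,y)\ge r+\varrho(z_Q,z_{Q'})$. Now use (\ref{loc}), (\ref{sum}) and $2|\mu|(Q)|\mu|(Q')\le|\mu|(Q)^2+|\mu|(Q')^2$. These pairs contribute at most $C_\eta(q^lr)^{-d-1}\sum_Q|\mu|(Q)^2$, and the last sum does not exceed the integral. This proves (\ref{schur}).

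The first lemma is an inequality of Bessel type with constant close to $1$.

\begin{lem}\label{bessel}
Let $m(\cdot)$ be a Borel function on $\M$ with finitely many values, all of them large powers of $q$. Every finite signed measure $\mu$ satisfies
\begin{equation}\label{besselmu}
\Big\|\int K_x^{m(x)}d\mu(x)\Big\|_K^2\le(1+C\eta)\int T(m(x))\,|\mu|\big(B(x,1/m(x))\big)\,d|\mu|(x).
\end{equation}
Moreover, there is $C_1$, depending only on $\M$, such that the following hold for $f\in B_K$ and large $j,j_i$.
\begin{enumerate}
\item[(a)] If the balls $B(x_i,2^{-j_i})$, $i=1,\dots,s$, are disjoint, then
$$
\sum_i\frac{|f(x_i)-S_{j_i}f(x_i)|^2}{T(2^{j_i})}\le(1+C_1\eta)^2 .
$$
\item[(b)] $\max(f-S_jf)-\min(f-S_jf)\le(1+C_1\eta)\sqrt{2T(2^j)}$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $w(x)=|\mu|(B(x,1/m(x)))$, and let $\mu_l$ be the restriction of $\mu$ to $\{m(x)\le q^l\}$. Since $Z_k[\mu_l]\ge0$, inequality (\ref{band}) shows that the left side of (\ref{besselmu}) is
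$$
\sum_l\sum_{k\in I_l}\frac{a_k}{\tau_k}Z_k[\mu_l]\le(1+C\eta)\sum_lb_{l-1}\Psi_l^+[\mu_l].
$$
Write $\mu_l=\mu_l'+\mu_l''$, where $\mu'_l$ is the restriction of $\mu$ to $\{Am(x)\le q^l\}$. Positive definiteness gives
$\Psi_l^+[\mu_l]\le(1+\eta)\Psi_l^+[\mu_l']+(1+1/\eta)\Psi_l^+[\mu_l'']$.
Apply (\ref{schur}) to $\mu_l'$ with $r=Aq^{-l}$, and to $\mu_l''$ with $r=q^{-l}$. We get
$$
\Psi_l^+[\mu_l]\le(1+C\eta)\int_{\{Am(x)\le q^l\}}w\,d|\mu|+C_\eta\int_{\{m(x)\le q^l<Am(x)\}}w\,d|\mu| .
$$
For each value $m$ of the function, (\ref{sv}) and the choice of $\theta$ give
$$
\sum_{q^l\ge Am}b_{l-1}\le T(m),\qquad\sum_{m\le q^l<Am}b_{l-1}\le T(m/q)-T(Am)\le T(m)/A .
$$
Summation over $l$ proves (\ref{besselmu}).

For (a), let $\Sigma$ be the sum in question and put $c_i=(f-S_{j_i}f)(x_i)/T(2^{j_i})$. The function $g=\sum c_iK_{x_i}^{2^{j_i}}$ satisfies $\langle f,g\rangle_K=\Sigma$. Inequality (\ref{besselmu}) for $\mu=\sum c_i\delta_{x_i}$ gives $\|g\|_K^2\le(1+C\eta)\Sigma$. Hence $\Sigma\le1+C\eta$.

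For (b), let $x\ne y$ and $m=2^j$. Let $m'\ge m$ be the least power of $q$ with $m'\varrho(x,y)>1$. By (\ref{besselmu}), $\|K_x^{m'}-K_y^{m'}\|_K^2\le2(1+C\eta)T(m')$. If $m<k\le m'$, then $k\varrho(x,y)\le q\le\sqrt2$. Since $|J_k|\le1$ on $[-1,1]$, Bernstein's inequality for trigonometric polynomials gives $J_k(\cos t)\ge1-k^2t^2/2$. So the degree $k$ contributes $2a_k(1-J_k(\cos\varrho(x,y)))\le2a_k$ to $\|K_x^m-K_y^m\|_K^2$. Altogether this squared norm is at most $2(1+C\eta)T(m)$, and (b) follows.
\end{proof}

The next lemma provides peaks that nearly attain equality in (a).

\begin{lem}\label{peaks}
For $x\in\M$ and a large power $m$ of $q$, there is $u_{x,m}\in\HK$ with
$$
u_{x,m}(x)=1,\qquad|u_{x,m}(y)|\le C_\eta(m\varrho(x,y))^{-d-1}.
$$
In particular, $|u_{x,m}(y)|\le\eta$ if $\varrho(x,y)>A/m$. If $\varrho(x_i,x_{i'})>A/\max\{m_i,m_{i'}\}$ for all $i\ne i'$, then
\begin{equation}\label{peaknorm}
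\Big\|\sum_{i=1}^sc_iu_{x_i,m_i}\Big\|_K^2\le(1+C\eta)\sum_{i=1}^s\frac{c_i^2}{T(m_i)},\qquad c_1,\dots,c_s\in\mathbb R .
\end{equation}
\end{lem}

\begin{proof}
Put $u_{x,m}=T(m)^{-1}\sum_{q^l\ge m}b_l\Psi^-_{l-1}(x,\cdot)$. The weights $b_l/T(m)$ add up to $1$, so (\ref{loc}) gives the pointwise statements. From $(\psi^-)^2\le\psi^-$ and (\ref{band}) we obtain, for every finite signed measure $\mu$,
$$
\Big\|\int\Psi^-_{l-1}(x,\cdot)\,d\mu(x)\Big\|_K^2\le\frac{1+C\eta}{b_l}\,\Psi^-_{l-1}[\mu].
$$
Take $\mu=\sum_{m_i\le q^l}c_iT(m_i)^{-1}\delta_{x_i}$. Its atoms are $Aq^{-l}$-separated, so (\ref{schur}) bounds $\Psi_{l-1}^-[\mu]$ by $(1+\eta)\sum_{m_i\le q^l}c_i^2T(m_i)^{-2}$. Different bands are orthogonal. Multiplying by $b_l^2$ and summing over $l$, we get (\ref{peaknorm}).
\end{proof}

We will place the peaks in separate regions. Given $s\in\mathbb N$, choose an $r$-separated set $z_1,\dots,z_s$ with $r=cs^{-1/d}$, $c\le1$, and put $U_i=B(z_i,r/4)$. Then $\sigma(U_i)\ge c/s$, and $U_i$ has diameter at most $s^{-1/d}$. Put $\omega_{ii'}=C_\eta(A^2s^{1/d}\varrho(z_i,z_{i'}))^{-d-1}$. If $m\ge A^2s^{1/d}$, $x\in U_i$, $y\in U_{i'}$ and $i\neq i'$, then
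\begin{equation}\label{interf}
\varrho(x,y)>A/m,\qquad|u_{x,m}(y)|\le\omega_{ii'}=\omega_{i'i},\qquad\sum_{i'\ne i}\omega_{ii'}\le\eta ,
\end{equation}
where the last inequality comes from (\ref{sum}).

The following estimate implies that the number of relevant peaks is much smaller than the entropy.

\begin{lem}\label{scale}
Let $n$ be either $\Phi(\epsilon)$ or $\Phi_0(\epsilon)$. Then $n\to\infty$ as $\epsilon\to0^+$. For small $\epsilon$, we have $T(m)\le n\epsilon^2/L$ whenever $m^d\ge n/L$.
\end{lem}

\begin{proof}
The choice $s=1$ gives $n\ge d\ln m$ whenever $T(m)\ge\epsilon^2$, so $n\to\infty$. Put $s=\lceil n/(3L)\rceil\le n/(2L)$ and $m'=(e^{4L}n)^{1/d}$. Then $s\ln(m'^d/s)\ge4Ls>n$. So $s$ copies of $m'$ violate the constraint in (\ref{Phi}), that is, $T(m')<s\epsilon^2\le n\epsilon^2/(2L)$. Finally, (\ref{sv}) gives $T((n/L)^{1/d})\le2T(m')$.
\end{proof}

For the rest of this section, $\epsilon$ is small, $n=\Phi(\epsilon)$, and $R=2^{j_*}$ is the least power of $2$ with $R^d\ge n/L$. Thus
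\begin{equation}\label{R}
R^d\le C\eta^4n,\qquad T(R)\le n\epsilon^2/L\le\eta^4n\epsilon^2 .
\end{equation}

The next construction adapts the essential subtrees of Lifshits \cite{Lif}, which are related to the adaptive partitions of \cite{BS}. For each $j$ fix a maximal $2^{-j}$-separated set $E_j\subset\M$. A \emph{skeleton} is a finite set $D$ of pairs $(z,j)$ with $j\ge j_*$ and $z\in E_j$. We call these $z$ the points of $D$. The skeleton is \emph{admissible} if $\sum_{(z,j)\in D}\epsilon^2/T(2^j)\le1$.

We say that $D$ \emph{marks} $(x,j)$ if some $(z,j')\in D$ has $j\le j'$ and $\varrho(x,z)\le3\cdot2^{-j}$. If $(x,j)$ is marked, then so is $(x,j-1)$. Let $h_D(x)$ be the least $j\ge j_*$ for which $(x,j)$ is not marked. This is a bounded Borel function, and
\begin{equation}\label{cone}
j_*<j\le h_D(x)\quad\Longrightarrow\quad\varrho(x,z)\le6\cdot2^{-j}\ \text{ for some point $z$ of $D$}.
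\end{equation}

\begin{lem}\label{skel}
(a) Let $\mathcal B\subset\M\times\{j_*,j_*+1,\dots\}$ be a set on which $j$ is bounded. There are finitely many pairs $(x_i,j_i)\in\mathcal B$ with disjoint balls $B(x_i,2^{-j_i})$, and points $z_i\in E_{j_i}$, such that the skeleton $D=\{(z_i,j_i)\}$ satisfies $(x,j)\notin\mathcal B$ whenever $j\ge h_D(x)$.

(b) An admissible skeleton has at most $n/L$ elements. There are at most $e^{(1+\eta)n}$ admissible skeletons.
\end{lem}

\begin{proof}
(a) Run through the values of $j$ in decreasing order. At each value, add a maximal family of pairs $(x,j)\in\mathcal B$ whose balls are disjoint from each other and from the balls already chosen. For every $(x,j)\in\mathcal B$ there is then a chosen pair with $j_i\ge j$ and $\varrho(x,x_i)\le2\cdot2^{-j}$. Take $z_i\in E_{j_i}$ within $2^{-j_i}$ of $x_i$. Then $D$ marks every element of $\mathcal B$.

(b) By (\ref{R}), the number $s$ of elements is at most $T(R)/\epsilon^2\le n/L\le R^d$. Suppose that $s\ge1$ and list the elements in any order. By the definition of $\Phi$, their levels satisfy $\prod_i2^{j_id}\le s^se^n$. Since $s\le2^{j_*d}$, this gives $\sum(j_i-j_*)\le2n$. So there are at most $\binom{\lfloor2n\rfloor+s}{s}\le(3en/s)^s$ lists of levels. Each list allows at most $C^ss^se^n$ choices of points, and each skeleton is listed $s!$ times. The total is at most
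$$
1+e^n\sum_{1\le s\le\eta^4n}(Cn/s)^s\le e^{(1+\eta)n}.\qedhere
$$
\end{proof}

For a finite set $F\subset\M$ and a formal series $f=\sum f_k$, $f_k\in\mathcal H_k^d$, put
$$
\Gamma_F=\big(\M\times\{j_*\}\big)\cup\{(y,j):j>j_*,\ \varrho(y,F)\le7\cdot2^{-j}\},\qquad\|f\|_F=\sup_{(y,j)\in\Gamma_F}|S_jf(y)| .
$$
The last lemma says that $B_K$ has little entropy in these seminorms, although $\Gamma_F$ contains arbitrarily high levels. The use of a Gaussian measure to bound packing numbers follows Kuelbs and Li \cite{KL}.

\begin{lem}\label{gauss}
There is a random formal series $Y$ such that
$$
\mathbf P(\|Y-f\|_F\le\eta\epsilon)\ge e^{-\eta n}
$$
for every $f\in B_K$ and every $F$ with $\#F\le3\eta^2n$. In particular, a subset of $B_K$ whose mutual $\|\cdot\|_F$-distances exceed $2\eta\epsilon$ has at most $e^{\eta n}$ elements.
\end{lem}

\begin{proof}
Take an orthonormal basis of $\HK$ made of elements of the spaces $\mathcal H_k^d$. Let $X$ be the formal series in this basis with independent standard Gaussian coefficients. The blocks $X_0=S_0X$ and $X_i=S_iX-S_{i-1}X$ are independent. Their pointwise variances are $v_0=a_0+a_1$ and $v_i=T(2^{i-1})-T(2^i)$.

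For $0\le i\le j_*$ we have $v_i\le C2^{j_*-i}T(R)$. For large $i$ this follows from (\ref{sv}). For the finitely many other $i$ it holds because $RT(R)\to\infty$, again by (\ref{sv}). The sampling statement after (\ref{bern}) and r2 give
$$
\mathbf P\big(\|X_i\|_\infty\le2^{i-j_*}\sqrt{T(R)}\big)\ge\big(c\,2^{-3(j_*-i)/2}\big)^{C2^{id}} .
$$
Multiplying over $i\le j_*$, we find that $\|S_{j_*}X\|_\infty\le2\sqrt{T(R)}$ with probability at least $e^{-CR^d}$.

Now fix $z\in F$. If $j>j_*$ and $\varrho(y,z)\le7\cdot2^{-j}$, then (\ref{bern}) gives $|X_i(y)-X_i(z)|\le C2^{i-j}M_{2^i}X_i(z)$ for $i\le j$. Let $W_z$ be the supremum of $|S_jX(y)-S_{j_*}X(y)|$ over these pairs $(y,j)$. Then
$$
W_z\le\sup_{j}\Big|\sum_{j_*<i\le j}X_i(z)\Big|+C\sup_{i>j_*}M_{2^i}X_i(z).
$$
We have $\mathbf E(M_{2^i}X_i(z))^2\le Cv_i$. Together with Doob's inequality, this gives $\mathbf EW_z^2\le C\sum_{i>j_*}v_i=CT(R)$. So $W_z\le C\sqrt{T(R)}$ with probability at least $1/2$. By r2 and (\ref{R}),
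$$
\mathbf P\big(\|X\|_F\le C\sqrt{T(R)}\big)\ge e^{-CR^d}2^{-\#F}\ge e^{-\eta n/2}.
$$
Also $C\sqrt{T(R)}\le\eta\epsilon\sqrt{\eta n}$ by (\ref{R}). Put $Y=X/\sqrt{\eta n}$ and apply r3 with the shift $\sqrt{\eta n}\,f$. This proves the inequality. In the last assertion the corresponding events are disjoint, so there are at most $e^{\eta n}$ of them.
\end{proof}

\section{Estimates for kernels with slow decay of the coefficients}\label{slow}

This section contains matching bounds for $I_K$. Covering and packing numbers are monotone in the radius. So it suffices to prove each theorem, here and in Section \ref{adjoint}, with the parameters of Section \ref{basic} and with $C\eta$ in place of $\eta$.

The upper bounds in \cite{GJ} truncate all functions at one degree. In the next proof, the degree depends on the function and on the point.

\begin{thm}\label{upper}
For every $0<\eta<1$ there is $\theta>0$, depending only on $\eta$ and $\M$, with the following property. If $K$ is a kernel as in (\ref{kernel}) and $\theta_K<\theta$, then for all small $\epsilon$,
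$$
\ln\Pack((1+\eta)\epsilon,I_K)\le(1+\eta)\Phi(\epsilon),\qquad
\ln\Cov((1+\eta)\epsilon/2,I_K)\le(1+\eta)\Phi(\epsilon)+\Lambda(\epsilon).
$$
\end{thm}

\begin{proof}
Put $n=\Phi(\epsilon)$ and $\epsilon_1=(1+C_1\eta)\epsilon$. For $f\in B_K$, apply Lemma \ref{skel}(a) to the two sets
$$
\{(x,j):j\ge j_*,\ |f(x)-S_jf(x)|>\epsilon_1\},\qquad\{(x,j):j\ge j_*,\ |f(x)-S_jf(x)|>\eta\epsilon\}.
$$
The level $j$ is bounded on both, because $|f-S_jf|^2\le T(2^j)$. Call the resulting skeletons $D_f$ and $D'_f$. By Lemma \ref{bessel}(a), $D_f$ is admissible and $\#D_f'\le2T(R)/(\eta\epsilon)^2\le2\eta^2n$. Let $F_f$ be the set of points of $D_f\cup D_f'$, so that $\#F_f\le3\eta^2n$. Put $h_f=\max\{h_{D_f},h_{D_f'}\}$.

Suppose that $f,g\in B_K$ have $D_f=D_g$, and let $x\in\M$. At the level $j=\min\{h_f(x),h_g(x)\}$, both $|f-S_jf|(x)$ and $|g-S_jg|(x)$ are at most $\epsilon_1$, and one of them is at most $\eta\epsilon$. Hence
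\begin{equation}\label{key}
|f(x)-g(x)|\le|S_jf(x)-S_jg(x)|+\epsilon_1+\eta\epsilon,\qquad j=\min\{h_f(x),h_g(x)\}.
\end{equation}
By (\ref{cone}), this pair $(x,j)$ belongs to both $\Gamma_{F_f}$ and $\Gamma_{F_g}$.

\smallskip\emph{Packing.} Let $\Omega_f$ be the event $\|Y-f\|_{F_f}\le\eta\epsilon$. By Lemma \ref{gauss}, it has probability at least $e^{-\eta n}$. If $D_f=D_g$ and $\Omega_f\cap\Omega_g\ne\emptyset$, then (\ref{key}) gives $\|f-g\|_\infty\le\epsilon_1+3\eta\epsilon$. So an $(\epsilon_1+3\eta\epsilon)$-separated subset of $B_K$ contains at most $e^{\eta n}$ functions with a given $D_f$. Lemma \ref{skel}(b) yields
$$
\ln\Pack(\epsilon_1+3\eta\epsilon,I_K)\le(1+2\eta)n .
$$

\smallskip\emph{Covering.} We replace the law of $Y$ by finitely many samples, as in the random construction of perfect hash families (\cite{FK}). Let $j^*$ be the least $j\ge j_*$ with $T(2^j)<\epsilon^2/2$. Either $j^*=j_*\le C\ln n$, or $2^{j^*-1}\le m_\epsilon$. In both cases
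\begin{equation}\label{jstar}
\ln j^*\le\Lambda(\epsilon)+\ln n .
\end{equation}
By Lemma \ref{bessel}(b), each $f\in B_K$ admits an integer multiple $c_f\in[-\epsilon,\epsilon]$ of $\eta\epsilon$ with
\begin{equation}\label{cf}
\|f-S_{j^*}f-c_f\|_\infty\le\epsilon_1/2+\eta\epsilon .
\end{equation}
Move every point of $F_f$ to a nearest point of $E_{j^*}$, and call the new set $\tilde F_f$. By (\ref{cone}), we have $(x,j)\in\Gamma_{\tilde F_f}$ whenever $j_*\le j\le\min\{h_f(x),j^*\}$.

For each $F\subset E_{j^*}$ with $\#F\le3\eta^2n$, Lemma \ref{gauss} provides a $2\eta\epsilon$-net $\mathcal G_F\subset B_K$ of $B_K$ for $\|\cdot\|_F$, with at most $e^{\eta n}$ elements. The number of pairs $(F,g)$ with $g\in\mathcal G_F$ is at most $e^{Cnj^*}$. Take $N=\lceil e^{\eta n}(1+Cnj^*)\rceil$ independent copies of $Y$. For a given pair, the probability that no copy is within $\eta\epsilon$ of $g$ in $\|\cdot\|_F$ is at most $\exp(-Ne^{-\eta n})$. By the union bound, there are series $Y_1,\dots,Y_N$ that serve all pairs. Thus each $f\in B_K$ has an index $t_f\le N$ with $\|Y_{t_f}-f\|_{\tilde F_f}\le3\eta\epsilon$.

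Split $B_K$ into classes according to the triple $(D_f,c_f,t_f)$. By Lemma \ref{skel}(b) and (\ref{jstar}), the logarithm of the number of classes is at most
$$
(1+\eta)n+\ln(3/\eta)+\ln N\le(1+3\eta)n+\Lambda(\epsilon).
$$
Let $f,g$ lie in one class, let $x\in\M$, and put $j=\min\{h_f(x),h_g(x),j^*\}$. Then $|S_jf(x)-S_jg(x)|\le6\eta\epsilon$. Use (\ref{key}) if $j<j^*$, and (\ref{cf}) if $j=j^*$. In both cases $|f(x)-g(x)|\le\epsilon_1+8\eta\epsilon$.

Since $K$ is continuous, $B_K$ is equicontinuous. So the pointwise supremum and infimum of a class are continuous functions. Their average is within $\epsilon_1/2+4\eta\epsilon$ of every member of the class. This proves the second inequality.
\end{proof}

The lower bounds in \cite{GJ} come from a determinant in $L^2$. We use peaks instead. The term $\Lambda$ comes from pairs of opposite peaks, through the argument that bounds the chromatic number of the shift graphs of Erd\H os and Hajnal \cite{EH}.

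\begin{thm}\label{lower}
For every $0<\eta<1$ there is $\theta>0$, depending only on $\eta$ and $\M$, with the following property. If $K$ is a kernel as in (\ref{kernel}) and $\theta_K<\theta$, then for all small $\epsilon$,
$$
\ln\Pack((1-\eta)\epsilon,I_K)\ge(1-\eta)\Phi(\epsilon),\qquad
\ln\Cov((1-\eta)\epsilon/2,I_K)\ge\max\{(1-\eta)\Phi(\epsilon),\Lambda(\epsilon)\}.
$$
\end{thm}

\begin{proof}
Put $n=\Phi(\epsilon)$ and take a list in (\ref{Phi}) with value at least $n-1$. Discard the entries with $m_i^d<\eta n$. If there are $s'\ge1$ of them, they contribute at most $s'\ln(\eta n/s')\le\eta n$. The remaining list, again written $m_1,\dots,m_s$, therefore has value at least $(1-\eta)n-1$. Lemma \ref{scale} and the constraint give $s\le n/L$. Round each $m_i$ down to a power of $q$. The constraint still holds, and $m_i^d\ge\eta n/2^d\ge A^{2d}s$.

Let $U_1,\dots,U_s$ be the regions in (\ref{interf}). In $U_i$ choose a maximal $A/m_i$-separated set $Q_i$. Then $\#Q_i\ge c(m_i/A)^d/s$, and so
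$$
\sum_i\ln\#Q_i\ge(1-\eta)n-1-Cs\ln A\ge(1-2\eta)n .
$$
For $\mathbf x\in\prod Q_i$ put $f_{\mathbf x}=\epsilon\sum_iu_{x_i,m_i}$. By (\ref{peaknorm}), $\|f_{\mathbf x}\|_K\le1+C\eta$. If $x_i\ne y_i$, then Lemma \ref{peaks} and (\ref{interf}) give $f_{\mathbf x}(x_i)\ge(1-\eta)\epsilon$ and $f_{\mathbf y}(x_i)\le2\eta\epsilon$. After division by $1+C\eta$, these functions show that
$$
\ln\Pack((1-C\eta)\epsilon,I_K)\ge(1-2\eta)n .
$$
The same bound follows for the covering number at half this radius.

It remains to obtain $\Lambda$. Let $m$ be the largest power of $q$ smaller than $m_\epsilon$, so that $T(m)\ge\epsilon^2/2$. Let $E$ be a maximal $A/m$-separated subset of $\M$. For distinct $x,y\in E$, inequality (\ref{peaknorm}) shows that
$$
f_{x,y}=\frac{\epsilon}{2(1+C\eta)}\,(u_{x,m}-u_{y,m})
$$
belongs to $B_K$. For a suitable $r=(1-C\eta)\epsilon/2$ we have $f_{x,y}(x)>r$ and $f_{x,y}(y)<-r$. Suppose that the balls of radius $r$ with centers $g_1,\dots,g_N$ cover $B_K$. A center within $r$ of $f_{x,y}$ is positive at $x$ and negative at $y$. So the sets $\{t:g_t(x)>0\}$, $x\in E$, are all different. Hence $2^N\ge\#E\ge c(m/A)^d$. For small $\epsilon$ this gives $N\ge\ln m_\epsilon$, that is, $\ln N\ge\Lambda(\epsilon)$.
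\end{proof}

The two theorems give a strong equivalence as soon as $\Phi$ is regular.

\begin{cor}\label{equiv}
Let $K$ be a kernel as in (\ref{kernel}) with $\theta_K=0$. If $\Phi$ is regularly varying at $0$, then
$$
\ln\Cov(\epsilon,I_K)\approx\ln\Pack(2\epsilon,I_K)\approx\Phi(2\epsilon),\qquad\text{as }\epsilon\to0^+ .
$$
\end{cor}

\begin{proof}
The choice $s=1$ in (\ref{Phi}) gives $\Lambda(\epsilon)\le\ln\Phi(\epsilon/2)$. So regular variation of $\Phi$ implies $\Lambda=o(\Phi)$. Now let $\eta\to0$ in Theorems \ref{upper} and \ref{lower}.
\end{proof}

\subsection{Estimates for kernels of logarithmic and of power type}\label{logtype}

To compute $\Phi$, write $\ln(m_i^d/s)=\ln(m_i^d/t)+\ln(t/s)$ and use $s\ln(t/s)\le t/e$. With $\ln_+=\max\{\ln,0\}$, this gives for every $t>0$
\begin{equation}\label{up}
\Phi(\epsilon)\le\frac te+\frac1{\epsilon^2}\sup\big\{T(m)\ln_+(m^d/t):T(m)\ge\epsilon^2\big\}.
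\end{equation}
In the other direction, every $m$ with $T(m)\ge\epsilon^2$ gives
\begin{equation}\label{down}
\Phi(\epsilon)\ge\Phi_0(\epsilon)\ge s\ln(m^d/s),\qquad s=\lfloor T(m)/\epsilon^2\rfloor .
\end{equation}

\begin{prop}\label{logprop}
Let $b>0$, and let $K$ be a kernel as in (\ref{kernel}) with $a_k\approx b\,k^{-1}(\ln k)^{-1-b}$. Then $\Phi\approx\Phi_0$, and $\ln\Cov(\epsilon,I_K)$, $\ln\Pack(2\epsilon,I_K)$ and $\Phi(2\epsilon)$ are all strongly equivalent to the right side of (\ref{main}).
\end{prop}

\begin{proof}
Here $T(m)\approx(\ln m)^{-b}$ and $\theta_K=0$.

Let $b\le1$. The condition $T(m)\ge\epsilon^2$ forces $\ln m\le(1+o(1))\epsilon^{-2/b}$. So (\ref{up}) with $t=1/\epsilon$ gives $\Phi(\epsilon)\le(1+o(1))\,d\epsilon^{-2/b}$. A single entry $m$ with $T(m)\ge\epsilon^2$ and $\ln m\approx\epsilon^{-2/b}$ gives the same quantity as a lower bound for $\Phi_0(\epsilon)$.

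Let $b>1$. Put $\ell=\ln(1/\epsilon)$ and $t=\epsilon^{-2}\ell^{-b}$, so that $\ln t\approx2\ell$. The function $v\mapsto v^{-b}(dv-\ln t)$ attains its maximum at $v_0=b\ln t/((b-1)d)$. Hence (\ref{up}) gives
$$
\Phi(\epsilon)\le(1+o(1))\,\frac{d^b(b-1)^{b-1}}{b^b}\,\epsilon^{-2}(2\ell)^{1-b}.
$$
For $m=e^{v_0}$ in (\ref{down}), we have $s\approx\epsilon^{-2}v_0^{-b}$ and $\ln s\approx\ln t$. This gives the same quantity as a lower bound for $\Phi_0(\epsilon)$.

In both cases Corollary \ref{equiv} applies.
\end{proof}

Under the assumption $a_k\ge k^{-1-\gamma}$, Theorem 4.2 of \cite{GJ} gives growth of order at least $\epsilon^{-d/(2(d+\gamma))}$. For $a_k\approx k^{-1-\gamma}$ the RKHS is a Sobolev space, and the true order is the classical $\epsilon^{-2d/(d+\gamma)}$ (\cite{BS}). The next example shows how large the constant can be at that order when $\gamma$ is small.

\begin{ex}
For each $\gamma>0$, let $K$ be a kernel as in (\ref{kernel}) with $a_k\approx k^{-1-\gamma}$. As $\gamma\to0^+$, both
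$$
\liminf_{\epsilon\to0^+}\epsilon^{2d/(d+\gamma)}\ln\Cov(\epsilon,I_K)\qquad\text{and}\qquad\limsup_{\epsilon\to0^+}\epsilon^{2d/(d+\gamma)}\ln\Cov(\epsilon,I_K)
$$
are strongly equivalent to $d/(4e\gamma^2)$.
\end{ex}

\begin{proof}
We have $T(m)\approx m^{-\gamma}/\gamma$ and $\theta_K=\gamma$. Take $t=(\gamma\epsilon^2)^{-d/(d+\gamma)}$ in (\ref{up}). Take $m^d=te^{d/\gamma}$ in (\ref{down}), so that $s\approx t/e$. The two bounds agree and give
$$
\Phi(2\epsilon)\approx\frac{d+\gamma}{e\gamma}\,(4\gamma)^{-d/(d+\gamma)}\,\epsilon^{-2d/(d+\gamma)},\qquad\text{as }\epsilon\to0^+ .
$$
Also $\Lambda=o(\Phi)$. The constant in this formula is strongly equivalent to $d/(4e\gamma^2)$ as $\gamma\to0^+$. For each $\eta$, Theorems \ref{upper} and \ref{lower} apply once $\gamma$ is small enough.
\end{proof}

We now construct kernels for which $\Lambda$ is the main term. Define a continuous version of the iterated logarithm count by $\LL(x)=\ln x$ for $1\le x\le e$, and $\LL(x)=1+\LL(\ln x)$ for $x\ge e$.

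\begin{ex}\label{tower}
Let $\lambda>1$, $a_0=a_1=1$, and $a_k=\lambda^{-\LL(k-1)}-\lambda^{-\LL(k)}$ for $k\ge2$. These coefficients define a kernel with $\theta_K=0$. As $\epsilon\to0^+$,
\begin{align*}
\LL(\Pack(2\epsilon,I_K))&=\log_\lambda\frac1{4\epsilon^2}+o(1),\\
\LL(\Cov(\epsilon,I_K))&=\log_\lambda\frac1{4\epsilon^2}+\max\{0,\log_\lambda2-1\}+o(1).
\end{align*}
In particular, if $r\in\mathbb N$ and $\lambda<2^{1/(r+1)}$, then for small $\epsilon$ the number $\Cov(\epsilon,I_K)$ exceeds the $r$-fold exponential of $\Pack(2\epsilon,I_K)$.
\end{ex}

\begin{proof}
By induction over the defining intervals, $\LL$ is increasing, concave and continuously differentiable, with $\LL'(x)\le1/x$. Hence $\lambda^{-\LL}$ is convex and decreases to $0$, so the $a_k$ are positive, summable and eventually non-increasing. Moreover $x\LL'(x)=\LL'(\ln x)\to0$. This gives $\theta_K=0$. It also gives
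\begin{equation}\label{LLslow}
\LL(y)-\LL(x)=\LL(\ln y)-\LL(\ln x)\to0\qquad\text{whenever }\ln y\asymp\ln x\to\infty .
\end{equation}

We have $T(m)=\lambda^{-\LL(\lfloor m\rfloor)}\le1$. Define $x_\epsilon$ by $\LL(x_\epsilon)=\log_\lambda\epsilon^{-2}$. Then
$$
d\ln x_\epsilon\le\Phi(\epsilon)\le d\,\epsilon^{-2}\ln(x_\epsilon+1).
$$
For small $\epsilon$ we have $\epsilon^{-2}=\lambda^{2+\LL(\ln\ln x_\epsilon)}\le\ln x_\epsilon$, because $\LL\le\ln$. Also $|m_\epsilon-x_{\epsilon/\sqrt2}|\le1$. So (\ref{LLslow}) yields
$$
\LL(\Phi(\epsilon))=\log_\lambda\epsilon^{-2}-1+o(1),\qquad\LL(\Lambda(\epsilon))=\log_\lambda(2\epsilon^{-2})-2+o(1).
$$
Apply $\LL$ to the inequalities of Theorems \ref{upper} and \ref{lower}. By (\ref{LLslow}), constant factors in the values change the result by $o(1)$. The factors $1\pm\eta$ in the radius change it by $O(\eta/\ln\lambda)$. Since $\eta$ is arbitrary and $\LL(x)=1+\LL(\ln x)$, both formulas follow.
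\end{proof}

\section{Estimates for the adjoint of the embedding}\label{adjoint}

The image of the unit ball under $I_K^*$ is the closed absolutely convex hull of the functions $K_x$. We show that its entropy is also governed by $\Phi$, at the radius $\epsilon$ instead of $\epsilon/2$. The stopping rule in the next proof is that of \cite{Lif}, with the threshold fitted to $T$.

\begin{thm}\label{upperadj}
For every $0<\eta<1$ there is $\theta>0$, depending only on $\eta$ and $\M$, with the following property. If $K$ is a kernel as in (\ref{kernel}) and $\theta_K<\theta$, then for all small $\epsilon$,
$$
\ln\Cov((1+\eta)\epsilon,I_K^*)\le(1+\eta)\Phi(\epsilon).
$$
\end{thm}

\begin{proof}
Put $n=\Phi(\epsilon)$, and let $|\mu|(\M)\le1$. Apply Lemma \ref{skel}(a) to
$$
\{(x,j):j\ge j_*,\ T(2^j)\,|\mu|(B(x,2^{-j}))>\epsilon^2\}.
$$
Disjoint balls have total mass at most $1$, so the resulting skeleton $D$ is admissible. Put $m(x)=2^{h_D(x)}$ and $g=\int(K_x-K_x^{m(x)})\,d\mu(x)$. By (\ref{besselmu}),
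$$
\|I_K^*\mu-g\|_K\le(1+C\eta)\epsilon .
$$

Let $F$ be the set of points of $D$, and let $V=\mathcal V_{\max m}$, with the inner product of $\HK$. Then $g\in V$. By (\ref{cone}),
$$
|\langle f,g\rangle_K|=\Big|\int S_{h_D(x)}f(x)\,d\mu(x)\Big|\le\|f\|_F,\qquad f\in V .
$$
So $g\in2\eta\epsilon\,W^\circ$, where $W=\{f\in V:\|f\|_F\le2\eta\epsilon,\ \|f\|_K\le2\}$ depends only on $D$. By Lemma \ref{gauss}, at most $e^{\eta n}$ translates of $W$ cover the unit ball of $V$. By r4, at most $e^{C\eta n}$ balls of radius $C\eta\epsilon$ cover $2\eta\epsilon\,W^\circ$. There are at most $e^{(1+\eta)n}$ choices of $D$, and the theorem follows.
\end{proof}

\begin{thm}\label{loweradj}
For every $0<\eta<1$ there is $\theta>0$, depending only on $\eta$ and $\M$, with the following property. Let $K$ be a kernel as in (\ref{kernel}) with $\theta_K<\theta$. Suppose that $T(e^t)$ is strongly equivalent to a convex function of $t$ as $t\to\infty$. Then for all small $\epsilon$,
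$$
\ln\Cov((1-\eta)\epsilon,I_K^*)\ge(1-\eta)\Phi_0(\epsilon).
$$
\end{thm}

\begin{proof}
Put $n=\Phi_0(\epsilon)$. Choose $s$ and $m$ with $s\epsilon^2\le T(m)$ and $s\ln(m^d/s)\ge n-1$. Then $m^d\ge e(n-1)\ge n$, so $s\le n/L$ by Lemma \ref{scale}. Let $U_1,\dots,U_s$ be the regions in (\ref{interf}), and give $\prod U_i$ the normalized product measure. For $\mathbf x\in\prod U_i$, the function $g_{\mathbf x}=s^{-1}\sum K_{x_i}$ is the image under $I_K^*$ of a probability measure.

Suppose that at most $e^{(1-5\eta)n}$ balls of radius $r$ cover all the $g_{\mathbf x}$. It suffices to show that $r\ge(1-C\eta)\epsilon$. One of the balls contains $g_{\mathbf x}$ with probability at least $e^{-(1-5\eta)n}$. Let $\mathbf x,\mathbf y$ be independent, each with the law conditioned on this event. Since $\HK$ is a Hilbert space,
\begin{equation}\label{var}
\mathbf E\|g_{\mathbf x}-g_{\mathbf y}\|_K^2\le2r^2 .
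\end{equation}

Put $\varrho_i=\varrho(x_i,y_i)$, so that $0<\varrho_i\le s^{-1/d}$ almost surely. Fix $\mathbf y$. Under the unconditioned law of $\mathbf x$, the $\varrho_i$ are independent, and the event $s\varrho_i^d\le t$ has probability at most $Ct$. Hence, under the conditioned law,
$$
\mathbf E\prod_i(s\varrho_i^d)^{-(1-\eta)}\le C_\eta^s\,e^{(1-5\eta)n}\le e^{(1-4\eta)n}.
$$
Jensen's inequality gives $\mathbf E\sum_i\ln(1/(s\varrho_i^d))\le(1-3\eta)n$.

Let $H=\exp(\eta n/(sd))$. Then $H^d\ge\eta n/s\ge A^{2d}$. Let $m_i$ be the least power of $q$ exceeding $H/\varrho_i$. It satisfies $m_i^d\ge\eta n$, $m_i\ge A^2s^{1/d}$ and $\varrho_i>A/m_i$. Moreover,
$$
\mathbf E\sum_i\ln(m_i^d/s)\le Cs+\eta n+(1-3\eta)n\le n-1\le s\ln(m^d/s).
$$
So $\mathbf E\,s^{-1}\sum\ln m_i\le\ln m$. The convex function in the hypothesis tends to $0$, hence it is non-increasing. Since all the $m_i$ are large, Jensen's inequality shows that $\Sigma:=\sum T(m_i)$ satisfies
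\begin{equation}\label{Sigma}
\mathbf E\,\Sigma\ge(1-\eta)\,sT(m)\ge(1-\eta)s^2\epsilon^2 .
\end{equation}

Finally, consider $f=\sum_iT(m_i)(u_{x_i,m_i}-u_{y_i,m_i})$. By (\ref{peaknorm}), $\|f\|_K^2\le(2+C\eta)\Sigma$. By Lemma \ref{peaks} and (\ref{interf}),
$$
\langle f,g_{\mathbf x}-g_{\mathbf y}\rangle_K=\frac1s\sum_i\big(f(x_i)-f(y_i)\big)\ge\frac{(2-C\eta)\Sigma}{s}.
$$
Therefore $\|g_{\mathbf x}-g_{\mathbf y}\|_K^2\ge(2-C\eta)\Sigma/s^2$. With (\ref{var}) and (\ref{Sigma}), this gives $r\ge(1-C\eta)\epsilon$.
\end{proof}

\begin{cor}
Let $b>0$, and let $K$ be a kernel as in (\ref{kernel}) with $a_k\approx b\,k^{-1}(\ln k)^{-1-b}$. Then
$$
\ln\Cov(2\epsilon,I_K^*)\approx\ln\Cov(\epsilon,I_K)\quad\text{as }\epsilon\to0^+,\qquad\text{and}\qquad\lim_{n\to\infty}\frac{e_n(I_K^*)}{e_n(I_K)}=2 .
$$
For $b=1$, in particular, $\epsilon^2\ln\Cov(\epsilon,I_K)\to d/4$ and $\epsilon^2\ln\Cov(\epsilon,I_K^*)\to d$.
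\end{cor}

\begin{proof}
We have $T(e^t)\approx t^{-b}$, which is convex. By Proposition \ref{logprop}, $\Phi_0\approx\Phi$, and $\Phi$ is regularly varying with negative index. So Theorems \ref{upperadj} and \ref{loweradj} give $\ln\Cov(\epsilon,I_K^*)\approx\Phi(\epsilon)$, while $\ln\Cov(\epsilon,I_K)\approx\Phi(2\epsilon)$. Inverting these two equivalences gives the limit of the quotient.
\end{proof}

For the kernels of Proposition \ref{logprop}, the limit asked about in \cite{GJ} exists, and it is the same on all compact two-point homogeneous spaces of a given dimension. Two points are not settled here. For a fixed power $a_k\approx k^{-1-\gamma}$, we locate the asymptotic constants only up to a factor that tends to $1$ as $\gamma\to0$. For kernels with $\Phi$ and $\Lambda$ of comparable size, our bounds for $\ln\Cov(\epsilon,I_K)$ leave a gap of a factor at most $2$ in the value, besides the factors $1\pm\eta$.

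\begin{thebibliography}{99}\small

\bibitem{AB} T. Allard and H. B\"olcskei. Metric entropy of ellipsoids in Banach spaces: techniques and precise asymptotics. arXiv:2504.18321.

\bibitem{AMS} S. Artstein, V. Milman and S. J. Szarek. Duality of metric entropy. \emph{Ann. of Math.} 159 (2004), 1313--1328.

\bibitem{AGR} Z. Avetisyan, M. Ruzhansky and K. Gonzalez. Reproducing Kernel Hilbert Spaces and entropy Kolmogorov numbers on compact Lie groups. arXiv:2602.02305.

\bibitem{BS} M. Sh. Birman and M. Z. Solomjak. Piecewise polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Mat. Sb.} 73 (1967), 331--355.

\bibitem{BD} G. Brown and F. Dai. Approximation of smooth functions on compact two-point homogeneous spaces. \emph{J. Funct. Anal.} 220 (2005), 401--423.

\bibitem{CHR} B. Carl, A. Hinrichs and P. Rudolph. Entropy numbers of convex hulls in Banach spaces and applications. \emph{J. Complexity} 30 (2014), 555--587.

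\bibitem{CL} M. Cwikel and E. Levy. Estimates for covering numbers in Schauder's theorem about adjoints of compact operators. arXiv:0810.4240.

\bibitem{DX} F. Dai and Y. Xu. \emph{Approximation Theory and Harmonic Analysis on Spheres and Balls}. Springer, 2013.

\bibitem{EH} P. Erd\H os and A. Hajnal. On chromatic number of infinite graphs. In \emph{Theory of Graphs (Tihany, 1966)}, Academic Press, 1968, 83--98.

\bibitem{FK} M. L. Fredman and J. Koml\'os. On the size of separating systems and families of perfect hash functions. \emph{SIAM J. Algebraic Discrete Methods} 5 (1984), 61--68.

\bibitem{GJ} K. Gonzalez and T. Jord\~ao. Entropy numbers of Reproducing Hilbert Space of zonal positive definite kernels on compact two-point homogeneous spaces. arXiv:2405.08140.

\bibitem{KT} A. N. Kolmogorov and V. M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk} 14 (1959), no. 2, 3--86.

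\bibitem{KL} J. Kuelbs and W. V. Li. Metric entropy and the small ball problem for Gaussian measures. \emph{J. Funct. Anal.} 116 (1993), 133--157.

\bibitem{KuT} A. Kushpel and S. A. Tozoni. Entropy and widths of multiplier operators on two-point homogeneous spaces. \emph{Constr. Approx.} 35 (2012), 137--180.

\bibitem{Lif} M. A. Lifshits. Bounds for entropy numbers for some critical operators. \emph{Trans. Amer. Math. Soc.} 364 (2012), 1797--1813. arXiv:1002.1377.

\bibitem{Lin} W. Linde. Nondeterminism of linear operators and lower entropy estimates. \emph{J. Fourier Anal. Appl.} 14 (2008), 568--587.

\bibitem{LP} H. Luschgy and G. Pag\`es. Sharp asymptotics of the Kolmogorov entropy for Gaussian measures. \emph{J. Funct. Anal.} 212 (2004), 89--120.

\bibitem{Roy} T. Royen. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. \emph{Far East J. Theor. Stat.} 48 (2014), 139--145.

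\end{thebibliography}

\bigskip
\noindent\textsc{Keywords}: covering numbers; packing numbers; zonal kernel; Reproducing Kernel Hilbert Space; duality of entropy

\medskip
\noindent\textsc{MSC}: 47B06; 41A46; 46E22; 42C10

\end{document}
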